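# A Polynomial Gain from Link Delays and Time Varying Kernels in Network Alignment for Multiple Unicast Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—Precoding Based Network Alignment (PBNA) keeps the intermediate nodes of a network memoryless and scalar linear, and leaves all other processing to the terminals. Ganesan et al. (arXiv:1203.5915) showed that, for three unicast sessions, PBNA with block time varying local encoding kernels (LEKs) is feasible in a network with delays exactly when it is feasible without delays. They asked whether LEKs that change at every instant can do more. We show that, with many sessions, such LEKs can do polynomially more. For infinitely many $K$ there is an acyclic $K$-unicast network with delays and unit min-cuts in which every session gets rate $1/2$ with LEKs of period two over $\mathbb F_4$. Independent random LEKs over a large field give rates arbitrarily close to $1/2$. In the same network, the symmetric rate is $O(K^{-1/42})$ if the LEKs are time invariant, if they are replaced by fixed rational filters, or if the delays are removed and the scalar LEKs vary arbitrarily. With blocks of length $k$ it is $O(K^{-1/42}+1/k)$. These bounds hold for every finite field, every choice of LEKs, and arbitrary nonlinear encoders and decoders.

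## I. INTRODUCTION

Scalar linear network coding attains the capacity of multicast networks [1], [2]. Koetter and Médard [3] gave it an algebraic formulation that also covers link delays. For multiple unicast sessions, their zero interference conditions often cannot be met. Das et al. [4] therefore applied the interference alignment technique of Cadambe and Jafar [5] at the terminals, aiming at rate $1/2$ for each of three sessions. The method is known as Precoding Based Network Alignment (PBNA). For three sessions without delays, its feasibility was characterized algebraically by Meng et al. [6] and graph theoretically by Han et al. [7].

Much of the work on networks with delays reduces them to instantaneous networks. Prasad and Rajan [8] proved that a network with delays that is solvable with time invariant local encoding kernels (LEKs) remains solvable when the delays are removed. Bavirisetti et al. [9] used a Fourier transform to turn a network with delays into parallel instantaneous networks. Ganesan et al. [10] combined this transform with LEKs that are constant over long blocks, and found that the conditions of [6] carry over unchanged. They left open whether LEKs that vary at every instant can succeed when their scheme fails. The later paper [11] reports a three-session example in which PBNA with time varying LEKs is feasible and two transform based schemes are not. With three sessions, however, time sharing already gives rate $1/3$, so little rate is at stake.

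This leaves the basic question of how much can be lost by treating a network with delays as an instantaneous one. Time sharing limits the loss to a factor $K$ for $K$ sessions of unit min-cut. We show that the loss can be a fixed power of $K$, whatever the terminals do.

*Definition 1:* A *schedule* assigns a value to every LEK at every time instant. It is *$k$-slow* if any two changes of the same LEK are at least $k$ instants apart.

Block time varying LEKs with blocks of length at least $k$ are $k$-slow. Time invariant LEKs correspond to $k=\infty$, and $k=1$ is no restriction.

For every $N\ge2$ we construct two acyclic networks with delays, with unit min-cuts and size polynomial in $N$. The network $\mathcal G_1$ is explicit and has $K=10N^7$ sessions. The network $\mathcal G_2$ involves a random choice and has $K=\Theta(N^{42})$ sessions. Our contributions are the following.

- In both networks, LEKs of period two over any field with at least four elements give every session rate $1/2$, and $k$-slow LEKs give rate $1/(2k)$ (Theorem 1). With independent uniform LEKs, PBNA approaches rate $1/2$ as the field grows (Theorem 2).
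- In $\mathcal G_1$, with nonzero LEKs, no code exceeds symmetric rate $5/N$ once the delays are removed, or $5/N+132/k$ if the schedule is $k$-slow (Theorem 3).
- In $\mathcal G_2$, bounds of the same order hold for *all* choices of LEKs. The bound $O(1/N)$ also holds when the nodes have memory and apply fixed rational filters (Theorem 4).
- In the instantaneous version of $\mathcal G_2$, a two-dimensional vector linear code beats every scalar linear code by a factor $\Omega(K^{1/42})$. This holds even if the scalar code varies with time and the terminals are nonlinear (Corollary 1).

Vector codes are known to solve networks that scalar codes cannot [12]. Polynomial gaps between linear and nonlinear codes are known from index coding [13], [14]. In those results the weaker code is linear at the terminals too. Here the terminals are unrestricted, so the upper bounds must also exclude every form of interference alignment.

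Section II describes the model, and Section III constructs the networks. Section IV gives the PBNA schemes, Section V proves the upper bounds, and Section VI concludes.

*Notations:* $[N]=\{1,\dots,N\}$. The network operates over $\mathbb F_q$, and entropies and rates are in $q$-ary units.

## II. BACKGROUND

### A. System Model

As in [3], [10], a network is a directed acyclic graph. Each link carries one $\mathbb F_q$ symbol per instant and has a positive integer delay. The symbol placed on a link is a linear combination of the symbols arriving at its tail at that instant. The coefficients are the LEKs. Source $S_i$ has one outgoing link and wishes to communicate with destination $T_i$, which has one incoming link. The *instantaneous version* of the network has all delays equal to zero.

In a code of length $n$, each source maps its message to $n$ input symbols, and each destination estimates its message from its entire output. The messages are independent and uniform. The encoders and decoders are arbitrary and may depend on the whole schedule. The schedule may be random, provided it is independent of the messages.

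A *symmetric rate* $R$ is achievable with a class of schedules if there are schedules in the class and codes of lengths $n\to\infty$, with at least $q^{n(R-o(1))}$ messages per session, whose error probability tends to zero.

We also consider *convolutional LEKs*. Here each LEK is replaced by a causal filter in $\mathbb F_q(D)$, where $D$ is the delay operator. The filters are arbitrary but do not depend on $n$.

### B. Flow Graphs

We specify networks through flow graphs. A *flow graph* is a directed acyclic multigraph in which every arc $e$ has an integer *skew* $\delta(e)$ and a *weight* $w_e(t)$ at each time $t$. Session $i$ has a source vertex with no incoming arc, which carries the input $X_i(t)$, and a destination vertex with no outgoing arc. Every vertex $v$ other than a source carries

$$U_v(t)=\sum_{e=(v',v)}w_e\big(t-\delta(e)\big)\,U_{v'}\big(t-\delta(e)\big).\tag{1}$$

Thus a symbol that enters $e$ at time $t$ is multiplied by $w_e(t)$ and leaves at time $t+\delta(e)$. The skew of a path is the sum of the skews of its arcs. Its *gain* is the product of the weights met along it, and depends on the time at which the path is launched.

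To obtain a network, choose integers $h(v)$ such that $h(v)-h(v')+\delta(e)\ge2$ for every arc $e=(v',v)$. This is possible by acyclicity. Replace each vertex by a link of delay one. Replace $e$ by a link of delay $h(v)-h(v')+\delta(e)-1$ from the head of link $v'$ to the tail of link $v$. Then (1) holds, where $U_v(t)$ is the symbol placed on link $v$ at instant $t+h(v)$. These fixed offsets do not affect rates.

Each arc owns two LEKs, one at each end of its link. The weight $w_e(t)$ is their product, each taken at a fixed offset from $t$. In the instantaneous version, (1) holds with all skews equal to zero.

### C. An Entropy Inequality

For independent, finitely valued random elements $U,V$ of an abelian group, put $\Delta(U,V)=H(U+V)-H(V)$. The next lemma is a standard consequence of the inequality of Kaimanovich and Vershik [15]. Sumset inequalities were brought to interference channels by Etkin and Ordentlich [16].

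*Lemma 1:* If $U,V,W$ are independent, then $\Delta(U,W)\le\Delta(U,V)+\Delta(V,W)$.

*Proof:* Data processing gives $I(U;U+V+W)\le I(U;U+V)$. Equivalently, $H(U+V+W)\le H(V+W)+\Delta(U,V)$. Now use $H(U+W)\le H(U+V+W)$ and subtract $H(W)$. ∎

## III. CONSTRUCTION OF THE NETWORKS

### A. The Core

The *core* is a flow graph made of $P=10N^7$ *cells* $x=(u,\sigma)$, where $u\in[N]^5$ and $\sigma\in\mathbb Z_{10N^2}$. For $r\in[5]$ and $u_r<N$, define

$$g_r(x)=(u+\mathbf e_r,\ \sigma+u_{r+1}+\dots+u_5),$$

where $\mathbf e_r$ is the $r$-th unit vector. The map $g_r$ is a bijection from the cells with $u_r<N$ to the cells with $u_r>1$.

Each cell has five vertices $A_0,A_1,A_2,B_0,B_1$. Subscripts of $A$ are read modulo 3 and those of $B$ modulo 2. The cell $x$ owns the following arcs, at most eleven in all.

- There are six *inner arcs*, one from each $A$ to each $B$. The arc $A_0B_1$ has skew 1 and the others have skew 0.
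- Whenever $g_r(x)$ is defined, there is a *chain arc* $\gamma_r$ of skew 0 from $B_{r-1}(x)$ to $A_r(g_r(x))$.

Each inner arc receives two names. For $0\le r\le5$ put $\alpha_r=A_rB_r$ and $\beta_r=A_{r+1}B_r$:

| $r$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\alpha_r$ | $A_0B_0$ | $A_1B_1$ | $A_2B_0$ | $A_0B_1$ | $A_1B_0$ | $A_2B_1$ |
| $\beta_r$ | $A_1B_0$ | $A_2B_1$ | $A_0B_0$ | $A_1B_1$ | $A_2B_0$ | $A_0B_1$ |

Both rows list all six inner arcs. The upper bounds rest on this fact.

Sources will enter a cell at $A_0$, and destinations will read from $B_1$. A path from $A_0(x)$ to $B_1(y)$ is determined by its *word*, the sequence of indices of its chain arcs. For $x=y$ the only path is $\beta_5$.

A *staircase* is such a path with word $1^{n_1}2^{n_2}3^{n_3}4^{n_4}5^{n_5}$, where every $n_r\ge1$. Its arcs are, in order,

$$\alpha_0\,\gamma_1(\beta_0\gamma_1)^{n_1-1}\ \alpha_1\,\gamma_2(\beta_1\gamma_2)^{n_2-1}\cdots\ \alpha_4\,\gamma_5(\beta_4\gamma_5)^{n_5-1}\ \alpha_5.\tag{2}$$

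We write $x\prec y$ if a staircase leads from $A_0(x)$ to $B_1(y)$. A staircase uses the skewed arc exactly once, as $\alpha_3$. If it is launched at time $t$, the arcs up to and including $\alpha_3$ are entered at time $t$, and the remaining arcs at time $t+1$.

*Lemma 2:* If $x\prec y$, the core has exactly one path from $A_0(x)$ to $B_1(y)$. Also, every arc of the core is the only path in the core between its endpoints.

*Proof:* Consider a word starting at $x=(u,\sigma)$ in which the letter $r$ occurs $n_r$ times. It adds $(n_1,\dots,n_5)$ to $u$, and it adds

$$\sum_{r}n_r(u_{r+1}+\dots+u_5)+\iota$$

to $\sigma$. Here $\iota$ is the number of pairs of positions at which a larger letter precedes a smaller one. Hence $x$ and $y$ determine all the $n_r$, and they determine $\iota$ modulo $10N^2$. Since $0\le\iota\le10(N-1)^2$, they determine $\iota$. A staircase has $\iota=0$, and only one word with given letter counts has $\iota=0$.

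For the second claim, give the $A$ vertices of a cell the level $2\sum_ru_r$, and its $B$ vertices the level $2\sum_ru_r+1$. Every arc raises the level by one, and there are no parallel arcs. ∎

### B. Attaching the Sessions

In both networks the sessions are divided into *groups*. A group belongs to one copy of the core and has at most one session at each cell. The source of a session at cell $x$ is joined to $A_0(x)$ by an *access path* of skew 0. One arc joins $B_1(x)$ to its destination. New arcs have skew 0 unless stated otherwise.

**The network $\mathcal G_1$.** There is one copy of the core and one group, with a session at every cell. Each access path is a single arc.

**The network $\mathcal G_2$.** In $\mathcal G_1$, a designer could remove all interference by setting weights to zero. To prevent this, we route each access path through arcs of many other copies of the core.

Let $L=N^2$, $J=PL$ and $\Gamma=\mathbb Z_{LJ}\times\mathbb Z_{LJ^2}$. Identify each *type* $j\in[J]$ with a pair consisting of a cell $x(j)$ and a *colour* in $[L]$. Put $\mathbf v_j=(j,j^2)\in\Gamma$. Take a copy $\mathcal C(\ell,z)$ of the core for every $\ell\in[L]$ and $z\in\Gamma$.

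For every $j\in[J]$ and $z\in\Gamma$ there is a *line* $(j,z)$, with new vertices $F_1,\dots,F_{L+1}$ and with $L$ *stations*. Its $\ell$-th station is at the copy $\mathcal C(\ell,z+\ell\mathbf v_j)$, and is of one of two kinds.

- A *probe* selects an arc $e=(v',v)$ of that copy. We add the arcs $F_\ell\to v'$ and $v\to F_{\ell+1}$, the second with skew $-\delta(e)$.
- A *tap* creates a session at the cell $x(j)$ of that copy. We add the arcs $F_\ell\to F_{\ell+1}$ and $F_\ell\to A_0(x(j))$, and an arc from the new source to $F_1$.

The access path of a tap at station $\ell$ runs from its source through $F_1,\dots,F_\ell$ to $A_0(x(j))$. It passes through the arc selected by each earlier probe of the line. If it is launched at time $t$, it enters each of these selected arcs at time $t$.

A group consists of the sessions with a given copy and colour. Exactly one line of each type has a station at a given copy, so a group has at most one session per cell. The number of stations is

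$$Q=PL^2|\Gamma|=P^4L^7=10^4N^{42},$$

and the number of groups, counting empty ones, is $Q/P$. The graph is acyclic, since the copies with first index $\ell$ can be ordered after all vertices $F_\ell$ and before all vertices $F_{\ell+1}$.

The next lemma uses convexity to obtain unique paths, an idea that goes back to Behrend [17] and was used for directed graphs by Hesse [18].

*Lemma 3:* In the flow graph built so far, every path from the source of a session to a vertex of its own copy consists of its access path followed by a path inside that copy.

*Proof:* This is immediate for $\mathcal G_1$. In $\mathcal G_2$, let the session be at station $\ell$ of the line $(j,z)$. The path meets one vertex $F_i$ for each $i\le\ell$, say on a line of type $j_i$ whose $i$-th station is at $\mathcal C(i,z_i)$. By construction, $z_i=z_{i-1}+\mathbf v_{j_i}$ for $i\ge2$. Also $j_1=j$, $z_1=z+\mathbf v_j$ and $z_\ell=z+\ell\mathbf v_j$. Therefore

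$$\sum_{i=2}^{\ell}(j_i-j,\ j_i^2-j^2)=0\quad\text{in }\Gamma.$$

The two sums are smaller in absolute value than the respective moduli, so they vanish as integers. It follows that $\sum_i(j_i-j)^2=0$. Hence all these vertices $F_i$ lie on the line $(j,z)$.

There is only one route between consecutive vertices of a line. This is clear at a tap, and it follows from Lemma 2 at a probe. Finally, station $\ell$ is a tap, so the path enters its copy at $A_0(x(j))$. ∎

It remains to choose the stations. Let $\Omega$ be any set of arcs in the copies of the core. Call a copy *heavy* if more than a fraction $1/N$ of its arcs lie in $\Omega$. Call a station *reached* if no earlier station of its line probes an arc of $\Omega$.

*Lemma 4:* The stations can be chosen so that there are at least $Q/2$ taps and, for every $\Omega$, at most $48Q/N$ reached stations are at heavy copies.

*Proof:* Independently for each station, make it a tap with probability $1/2$. Otherwise let it probe a uniformly random arc of its copy. There are $n_0=Q/L$ lines, and the copies have at most $11n_0$ arcs in total.

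Fix $\Omega$ and put $p=1/(2N)$. For one line, let $\xi$ count its reached stations at heavy copies. Each station at a heavy copy probes $\Omega$ with probability at least $p$. Thus $\Pr(\xi>i)\le(1-p)^i$, and comparison with a geometric variable gives

$$\mathbb E\,e^{p\xi/2}\le\frac{p}{e^{-p/2}-1+p}\le2.$$

The lines are independent. By Markov's inequality, the sum of their counts exceeds $48Nn_0=48Q/N$ with probability at most $2^{n_0}e^{-12n_0}$. A union bound over the at most $2^{11n_0}$ sets $\Omega$ gives failure probability at most $(2/e)^{12n_0}<1/2$. By symmetry, there are at least $Q/2$ taps with probability at least $1/2$. So some choice has both properties. ∎

We fix such a choice. Then $\mathcal G_2$ has $Q/2\le K\le Q$ sessions.

### C. Bypass Arcs

Call a source and a destination a *protected pair* if their sessions are in the same group, at cells $x$ and $y$ respectively, with $x=y$ or $x\prec y$. Let $\Lambda$ be the number of arcs constructed so far. For every pair that is not protected, and every integer $\delta\in[-\Lambda,\Lambda]$, add a *bypass arc* of skew $\delta$ from the source to the destination.

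This completes both flow graphs, and Section II-B turns them into networks. Their sizes are polynomial in $N$, and the min-cut between every source and every destination is one. Every path has skew in $[-\Lambda,\Lambda]$, and a bypass arc lies on no path other than itself. By Lemmas 2 and 3, *every protected pair is joined by exactly one path, and this path has skew 1.*

## IV. PBNA USING TIME VARYING LEKS

The first scheme sends each symbol twice, in the manner of ergodic alignment [19].

*Theorem 1:* Let $q\ge4$ and $k\ge1$. Each of $\mathcal G_1$ and $\mathcal G_2$ has a $k$-slow schedule of period $2k$ under which linear precoding gives every session rate $1/(2k)$ with zero error.

*Proof:* Choose $\lambda\in\mathbb F_q$ with $\lambda\ne0$ and $\lambda^2\ne1$. Let $\theta(t)=1$ if $\lceil t/k\rceil$ is even, and $\theta(t)=\lambda$ otherwise. In every cell, give the arc $A_2B_1=\beta_1=\alpha_5$ the weight $\theta(t)$, and give $\gamma_2$ the weight $\theta(t)^{-1}$. Give all other non-bypass arcs the weight 1.

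The direct arc $\beta_5$ has gain 1. By (2), a staircase launched at time $t$ has gain

$$\theta(t)^{-n_2}\,\theta(t)^{n_2-1}\,\theta(t+1)=\theta(t+1)/\theta(t).\tag{3}$$

The sources transmit only at multiples of $k$. At such a time $t$, give each bypass arc the negative of the total gain of the non-bypass paths that have its endpoints and its skew and are launched at $t$. Hold this weight for $k$ instants. All interference between unprotected pairs is then cancelled. Realize each weight by one LEK of its arc, and set the other LEK to 1. The schedule is $k$-slow and has period $2k$.

Each source sends one message symbol at both times $2ik$ and $(2i+1)k$. Each time, it first divides the symbol by the nonzero gain of its access path. Denote the symbols of one group by $m_x$. By (3), the destination at cell $y$ receives

$$m_y+\lambda\sum_{x\prec y}m_x\qquad\text{and}\qquad m_y+\lambda^{-1}\sum_{x\prec y}m_x.$$

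Since $\lambda\ne\lambda^{-1}$, it recovers $m_y$. ∎

The next theorem shows that the LEKs need not be designed.

*Theorem 2:* In $\mathcal G_1$ or $\mathcal G_2$, let all LEKs at all instants be independent and uniform on $\mathbb F_q$. For every $\epsilon>0$, PBNA gives every session rate at least $1/2-\epsilon$ with probability $1-O(1/q)$ over the LEKs. The number of symbol extensions and the implied constant are bounded in terms of $N$ and $\epsilon$.

*Proof:* Divide time into frames of length $n+2\Lambda$. In each frame the sources transmit at the middle $n$ times. Different frames then do not interfere, and they involve disjoint sets of weights.

Regard the weights $w$ of one frame as indeterminates. The gain from one source at one time to one destination at one time is a polynomial in $w$. Call it a *direct gain* if both belong to the same session, and a *cross gain* otherwise. The only nonzero direct gain of session $i$ from time $t$ is a monomial $d_{i,t}$, which arrives at time $t+1$.

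We first grade $\mathbb F_q[w]$ by the integers so that every cross gain is homogeneous of degree 0 and every $d_{i,t}$ has degree $-1$. Assign degrees to the non-bypass weights as follows.

- In every cell, the weight of $A_2B_1$ at time $t$ has degree $t$, and that of $\gamma_2$ has degree $-t$.
- The weight of an arc entering a destination has degree $-1$.
- The weight of an arc leaving a source at time $t$ has the degree that makes the gain of its access path have degree 0.
- All other non-bypass weights have degree 0.

As in (3), a staircase has degree $-n_2t+(n_2-1)t+(t+1)=1$. Hence protected cross gains have degree 0, and direct gains have degree $-1$.

Every other nonzero cross gain has the form $w_b(t)+f$, where $b$ is a bypass arc and $f$ involves only non-bypass weights. The variable $w_b(t)$ occurs in no other gain. Replace it by $w_b(t)+f$, which is an invertible change of variables, and give the new variable degree 0. This is the required grading.

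We now use the precoding of [5]. Let $V_m$ be the $\mathbb F_q$-span of all products of at most $m$ cross gains. If there are $M$ nonzero cross gains, then $1\le\dim V_m\le(m+1)^M$. Since this growth is polynomial, some $m$, bounded independently of $q$, satisfies

$$\mu':=\dim V_{m+1}\le(1+\epsilon)\mu,\qquad\mu:=\dim V_m.$$

A similar pigeonhole step appears in [20].

Use $\mu+\mu'$ frames. For each of the $n$ positions $t$, source $i$ encodes $\mu$ symbols as a polynomial $\phi_{i,t}\in V_m$. At position $t$ of each frame, it sends the value of $\phi_{i,t}$ at the weights of that frame. At position $t+1$ of the frames, destination $i$ observes the values of a single polynomial

$$d_{i,t}\phi_{i,t}+\psi,\qquad\psi\in V_{m+1}.$$

The spaces $d_{i,t}V_m$ and $V_{m+1}$ are homogeneous of different degrees. Their sum is therefore direct and has dimension $\mu+\mu'$.

Evaluate a basis of this sum at $\mu+\mu'$ disjoint sets of indeterminates. The resulting determinant is a nonzero polynomial, by linear independence and induction using a row expansion. It stays nonzero when each weight is replaced by the product of its own two LEKs. Its total degree is bounded independently of $q$.

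By the Schwartz–Zippel lemma, all $Kn$ such determinants are nonzero with probability $1-O(1/q)$. In that event every $\phi_{i,t}$ is recovered. The rate is at least $n/\big((n+2\Lambda)(2+\epsilon)\big)$, which exceeds $1/2-\epsilon$ for large $n$. ∎

## V. INFEASIBILITY WITHOUT DELAYS OR WITH SLOWLY VARYING LEKS

### A. A Bound for One Group

Fix a schedule and a group. We follow the symbols launched at time $t$ along the protected paths, and call this *slot* $t$. Let $a_r(x),b_r(x),c_r(x)$ be the weights that these symbols meet on the arcs $\alpha_r,\beta_r,\gamma_r$ of cell $x$. By Section III-A, the weights $a_4,a_5,b_3,b_4,c_4,c_5$ are taken at time $t+1$, and the others at time $t$. In the instantaneous version all are taken at time $t$.

All quantities below are vectors indexed by the slots, and products are coordinatewise. Let $Z_0(x)$ be the input of the session at $x$ multiplied by the gain of its access path. Put $Z_0(x)=0$ if the group has no session at $x$. With the convention $Z_6=Z_0$, define

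$$O_r(x)=a_r(x)Z_r(x)+b_r(x)Z_{r+1}(x),\qquad 0\le r\le5,\tag{4}$$

$$Z_r(g_r(x))=c_r(x)\,O_{r-1}(x),\qquad 1\le r\le5,\tag{5}$$

and put $Z_r(x)=0$ if $1\le r\le5$ and $u_r(x)=1$.

By induction, $Z_r(y)$ is the sum of the contributions of the paths to $A_r(y)$ with words $1^{n_1}\cdots r^{n_r}$, all exponents being positive. It involves $Z_0(x)$ only if $u_i(x)<u_i(y)$ for $i\le r$ and $u_i(x)=u_i(y)$ for $i>r$. These sets of cells are disjoint for different $r$. Hence $Z_0(y),\dots,Z_5(y)$ are independent.

The vector $O_5(y)$ collects exactly the contributions of the sources that form a protected pair with the destination at $y$. Reveal all other messages to this destination. Its output is then a function of these messages and of $O_5(y)$. The revealed messages are independent of the pair formed by its own message and $O_5(y)$. Fano's inequality therefore gives, for an achievable symmetric rate $R$,

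$$nR\le I\big(Z_0(y);O_5(y)\big)+o(n).\tag{6}$$

For a random schedule, the mutual information is averaged over the schedule.

Call a cell *good* in a slot if all its $a_r,b_r,c_r$ are nonzero in that slot and

$$a_0a_1\cdots a_5=b_0b_1\cdots b_5.\tag{7}$$

Otherwise call it *bad*. The two sides of (7) involve the same six arcs. So (7) always holds in the instantaneous version. With delays, it holds if the weights of the cell agree at times $t$ and $t+1$. It can fail otherwise, because the two sides sample some arcs at different times. This is what Section IV exploits.

*Lemma 5:* Consider (4) and (5) over any field, with a finite set $\mathcal T$ of slots and independent vectors $Z_0(x)$. Suppose that every coordinate of every $Z_r(x)$ and $O_r(x)$ takes at most $q^\omega$ values. In slot $t$, let $f_t$ be the number of bad cells, and let $m_t$ be the number of cells at which $Z_0$ is not identically zero. Then

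$$\sum_yI\big(Z_0(y);O_5(y)\big)\le\omega\sum_{t\in\mathcal T}\left(\frac{5P}{N}+\min\{m_t,6f_t\}\right).\tag{8}$$

*Proof:* We first prove (8) with $6f_t$ in place of the minimum. Fix a cell $y$ that is bad in $\nu(y)$ slots. A prime denotes restriction to the slots in which $y$ is good. On these slots put

$$\rho_0=1,\qquad\rho_{r+1}=\rho_rb_r/a_r,\qquad W_r=\rho_rZ_r'(y).$$

By (7), $\rho_6=1$, so $W_6=W_0$. By (4),

$$O_r'(y)=(a_r/\rho_r)(W_r+W_{r+1}),\qquad0\le r\le5.$$

Multiplication by nonzero scalars preserves entropy, and $W_0,\dots,W_5$ are independent. Using Lemma 1 repeatedly, we get

$$
\begin{aligned}
I\big(Z_0(y);O_5(y)\big)&=H(O_5(y))-H(a_5Z_5(y))\\
&\le\omega\nu(y)+\Delta(W_0,W_5)\\
&\le\omega\nu(y)+\sum_{r=1}^{5}\Delta(W_{r-1},W_r)\\
&\le6\omega\nu(y)+\sum_{r=1}^{5}\big[H(O_{r-1}'(y))-H(Z_r(y))\big].
\end{aligned}\tag{9}
$$

The last step uses $H(Z_r'(y))\ge H(Z_r(y))-\omega\nu(y)$.

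If $g_r(y)$ is defined, then (5) gives $H(O_{r-1}'(y))\le H(Z_r(g_r(y)))$, because $c_r(y)$ is nonzero in good slots. For the remaining $P/N$ cells, $H(O_{r-1}'(y))\le\omega|\mathcal T|$. Since $g_r$ is injective, the $r$-th bracket in (9), summed over $y$, is at most $\omega|\mathcal T|P/N$. Finally, $\sum_y\nu(y)=\sum_tf_t$. This proves the weaker form of (8).

Now let $\mathcal T_0$ be the set of slots with $m_t<6f_t$. Let $G_x$ be the restriction of $Z_0(x)$ to $\mathcal T_0$, and let $G=(G_x)_x$. By independence,

$$I\big(Z_0(y);O_5(y)\big)\le H(G_y)+I\big(Z_0(y);O_5(y)\mid G\big).$$

The first terms sum to at most $\omega\sum_{t\in\mathcal T_0}m_t$. Given $G$, the vectors $Z_0(x)$ are still independent, and all coordinates in $\mathcal T_0$ are constant. Applying the weaker form to $\mathcal T\setminus\mathcal T_0$ bounds the second terms and gives (8). ∎

### B. Nonzero or Random LEKs

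*Theorem 3:* In $\mathcal G_1$, over any finite field, suppose that each LEK at each instant is zero with probability at most $\zeta$. Every achievable symmetric rate satisfies

1. $R\le5/N+132\zeta$ in the instantaneous version;
2. $R\le5/N+132\zeta+132/k$ in the network with delays, if the schedules are $k$-slow.

Nonzero LEKs have $\zeta=0$, and uniformly random LEKs have $\zeta=1/q$.

*Proof:* A cell owns at most 22 LEKs. The probability that one of its weights is zero at time $t$ is at most $22\zeta$. In the instantaneous version, this is the only way for the cell to be bad in slot $t$.

With delays, the cell can also be bad if one of its weights changes between $t$ and $t+1$. Under a $k$-slow schedule this happens in at most $22\lceil n/k\rceil$ of the $n$ slots. Sum (6) over the $P$ sessions, apply Lemma 5 with $\omega=1$, and let $n\to\infty$. ∎

### C. Arbitrary LEKs

The following is our main upper bound. It places no condition on the values of the LEKs.

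*Theorem 4:* In $\mathcal G_2$, over any finite field, every achievable symmetric rate satisfies

1. $R\le238/N+264/k$ in the network with delays, with $k$-slow schedules;
2. $R\le238/N$ in the instantaneous version, with arbitrary schedules;
3. $R\le238/N$ in either version, with convolutional LEKs.

*Proof:* **Case 1: $k$-slow schedules.** Fix a schedule. For each slot $t$, let $\Omega_t$ be the set of arcs in the copies of the core with $w_e(t)=0$. Apply Lemma 5 with $\omega=1$ to each of the $Q/P$ groups, and add the results. The terms $5P/N$ contribute $5Q/N$ per slot.

For a group whose copy is heavy for $\Omega_t$, bound the minimum in (8) by $m_t$. A session counted in $m_t$ has an access path with nonzero gain at time $t$, so its station is reached. By Lemma 4, these groups together contribute at most $48Q/N$ per slot.

For every other group, bound the minimum by $6f_t$. At most $11P/N$ of its cells own an arc of $\Omega_t$. Over all such groups, these cells contribute at most $66Q/N$ per slot. Any other bad cell has a weight that changes between $t$ and $t+1$. Over all groups and slots, such cells contribute at most $6\cdot22\lceil n/k\rceil Q$.

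The resulting bound holds for every schedule, and hence on average for a random one. Summing (6) over the sessions gives

$$KnR\le\frac{119\,nQ}{N}+132\lceil n/k\rceil Q+o(n).$$

Since $K\ge Q/2$, the first claim follows.

**Case 2: The instantaneous version.** Here (7) always holds, so a cell is bad only if it owns an arc of $\Omega_t$. The same count applies without the term $132\lceil n/k\rceil Q$.

**Case 3: Convolutional LEKs.** Work over the field $\mathbb F_q(D)$ with a single slot. The input of each source is a polynomial of degree at most $n$. The weight of an arc is its transfer function, including its delay. Equations (4)–(6) hold as before, and (7) holds because the field is commutative.

Each $Z_r(x)$ and $O_r(x)$ is a linear combination of the inputs with rational coefficients that do not depend on $n$. After clearing denominators, we see that it takes at most $q^{n+O(1)}$ values. Apply Lemma 5 with $\omega=n+O(1)$, and let $\Omega$ be the set of core arcs with zero transfer function. The count of Case 2 gives $KnR\le119(n+O(1))Q/N+o(n)$. ∎

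The scheme of [10] holds the LEKs fixed for longer than the spread of the path delays. In $\mathcal G_2$ the bypass arcs make this spread at least $2\Lambda\ge N$. So any scheme with such blocks is limited to rate $502/N$, whatever precoding it uses.

*Corollary 1:* Let $q\ge4$. The network $\mathcal G_2$, with $K=\Theta(N^{42})$ sessions, has the following properties.

1. With unrestricted schedules, removing the delays lowers the best symmetric rate by a factor of at least $N/476=\Omega(K^{1/42})$.
2. For $1\le k\le N$, the best symmetric rate with $k$-slow schedules lies between $1/(2k)$ and $502/k$.
3. The instantaneous version has a two-dimensional vector linear code of symmetric rate $1/2$. Scalar LEKs over any finite field, with any schedule and any terminal processing, give at most $238/N$.

*Proof:* The first two claims combine Theorems 1 and 4. For the third, take $k=1$ in Theorem 1 and let each source repeat one message symbol at all times. Every signal in (1) then has period two and can be viewed as an element of $\mathbb F_q^2$. Every arc acts on it by a $2\times2$ matrix. These matrices form a vector linear code for the instantaneous version that delivers one symbol to each destination. The upper bound is Theorem 4. ∎

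## VI. CONCLUSION

For memoryless scalar linear networks with many unicast sessions, the reduction of networks with delays to instantaneous networks can lose a polynomial factor in rate. Without delays, or with slowly varying LEKs, the path gains of our networks obey the identity (7) in all or most slots. No processing at the terminals can overcome it. A delay lets two paths sample the same LEK at different times, and random LEKs then suffice to approach rate $1/2$. When the LEKs may change only once in $k$ instants, the best rate in $\mathcal G_2$ is of order exactly $1/k$, for $k\le N$ and $q\ge4$.

For unit min-cuts, the largest possible gain from delays therefore lies between $\Omega(K^{1/42})$ and $K$. Against nonzero LEKs, the explicit network $\mathcal G_1$ gives a gain of $\Omega(K^{1/7})$. We have not optimized these exponents, and the true exponent remains open. The networks are worst-case constructions with many sessions, and our results do not address the feasibility conditions for three sessions.
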